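# The Price of Canonicity

Claude

*Autonomous unpublished manuscript*

> *A man who knows the price of everything and the value of nothing.*
>
> —Oscar Wilde (*Lady Windermere's Fan*, 1892)

**Abstract**

We ask how small canonical presentations can be kept by choosing the proof system and proof ordering as well as possible. For ground equations, one ordering always yields a shortest presentation. For propositional Horn clauses over infinitely many atoms, every ordering turns some $m$ clauses into at least $2^m-1$, and this bound is exact.

## 1 Introduction

In the theory of canonical inference [Dershowitz, 2003], a well-founded ordering of proofs singles out one basis for each theory: the formulas assumed in its minimal proofs. The ordering is a parameter, subject only to a few postulates. So when a canonical basis turns out to be huge, one may hope that a cleverer ordering would have avoided the trouble.

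We determine when that hope is justified. The *price of canonicity* of a logic is the worst-case number of formulas in the canonical basis of $m$ axioms, under the best proof system and ordering. The ordering must be fixed before the axioms are seen, but it need not be total, computable, or respectful of subsumption. With classical entailment as the consequence relation, we find:

| Formulas | Price |
|---|---|
| ground equations | at most $m$, with no increase in length |
| ground equations and disequations over $0$ and $s$ | infinite, already for $m=1$ |
| clauses, or Horn clauses, of at most $k$ literals ($k\ge2$ fixed) | $\Theta(m^k)$ |
| definite clauses, Horn clauses, or all clauses | exactly $2^m-1$ |

The last two rows concern propositional clauses over infinitely many atoms. The last row is our main result. Since $m$ clauses never have more than $2^m-1$ prime implicates, it says that, in the worst case, no proof ordering does better than keeping all of them.

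The clauses that attain the exact bound are very wide. We therefore also prove exponential lower bounds for presentations of linear length, covering clauses, implicational systems, and ground equations modulo associativity and commutativity.

## 2 Proof Systems

We use the framework of [Dershowitz, 2003], with the postulates as stated in [Bonacina and Dershowitz, 2007]. An *ordered proof system* has a set $\mathbb A$ of formulas and a set $\mathbb P$ of proofs. A proof $p$ has a finite set $\Gamma p$ of assumptions and a conclusion $\Delta p$. For a *presentation* $A\subseteq\mathbb A$, let

$$\Pi A:=\{p:\Gamma p\subseteq A\},\qquad A^*:=\Delta\,\Pi A .$$

The map $A\mapsto A^*$ must be a closure operation. Its closed sets are the *theories*, and $A$ is a *basis* of $A^*$.

There are two well-founded partial orderings of $\mathbb P$: the subproof relation $\triangleright$, and the *proof ordering* $>$, which compares only proofs with the same conclusion. Each formula $a$ has a trivial proof $\widehat a$, with $a$ as its conclusion and sole assumption. The postulates are

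$$a\in\Gamma p\ \Rightarrow\ p\trianglerighteq\widehat a \tag{1}$$

$$p\trianglerighteq q\ \Rightarrow\ \Gamma p\supseteq\Gamma q \tag{2}$$

$$p\triangleright q>r\ \Rightarrow\ \exists v\in\Pi(\Gamma p\cup\Gamma r).\ \ p>v\triangleright r \tag{3}$$

Writing $\mu P$ for the $>$-minimal members of $P$, the *canonical presentation* of $A$ is

$$A^\sharp:=\Gamma\,\mu\Pi A^* .$$

It is a basis of $A^*$, because every theorem has a minimal proof. A presentation $A$ is *saturated* iff $A\supseteq A^\sharp$. Lower bounds on $|A^\sharp|$ therefore apply to every saturated basis of $A^*$.

**Definition 1 (Price)** *Fix a set of formulas and a consequence relation. The* price of canonicity *$\pi(m)$ is the minimum, over all ordered proof systems with that consequence relation, of $\sup\{|A^\sharp|:|A|\le m\}$.*

The following facts are implicit or explicit in the works just cited.

**Lemma 1** *A formula $a$ is in $A^\sharp$ iff $\widehat a\in\mu\Pi A^*$. Hence canonical presentations are* hereditary*:*

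$$A^*\subseteq B^*\ \Rightarrow\ B^\sharp\cap A^*\subseteq A^\sharp . \tag{4}$$

**Proof.** If $\widehat a\in\mu\Pi A^*$, then $a\in A^\sharp$ by definition. Conversely, let $a\in\Gamma p$ with $p\in\mu\Pi A^*$. If $\widehat a>r$ for some $r\in\Pi A^*$, then (1) and (3) give a proof smaller than $p$ in $\Pi A^*$, which is impossible. For (4), a proof in $\Pi A^*$ that is minimal in $\Pi B^*$ is also minimal in $\Pi A^*$. ∎

## 3 Greedy Bases

To bound the price, we first replace proof orderings by something simpler.

**Definition 2** *The* greedy basis *of $A$, for a well-ordering $\prec$ of $\mathbb A$, consists of the theorems that do not follow from earlier theorems:*

$$G(A):=\{a\in A^*: a\notin\{b\in A^*:b\prec a\}^*\}.$$

**Theorem 1**

(a) *For every ordered proof system there is a well-ordering of formulas such that $G(A)\subseteq A^\sharp$ for all $A$.*

(b) *For every finitary consequence relation and every well-ordering of formulas, there is an ordered proof system for that relation such that $A^\sharp=G(A)$ for all $A$.*

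**Proof.** (a) The union of $>$ and $\triangleright$ is well-founded. Otherwise, take a $>$-minimal proof $p$ that starts an infinite descending chain. The chain begins $p\trianglerighteq q>r$, where $r$ starts an infinite chain too. By (3), $p>v\trianglerighteq r$ for some $v$, which contradicts the choice of $p$.

Write $a\gg b$ when $\widehat a>p$ for some $p$ with $b\in\Gamma p$. In that case $\widehat a>p\trianglerighteq\widehat b$, so $\gg$ is well-founded. Choose a well-ordering in which $a\gg b$ implies $b\prec a$. If $a\in A^*\setminus A^\sharp$, then $\widehat a>p$ for some $p\in\Pi A^*$, by Lemma 1. The assumptions of $p$ are theorems that precede $a$, so $a\notin G(A)$.

(b) Let proofs be finite trees, with one inference rule for each valid entailment from finitely many premises. Let subproofs be subtrees. Compare proofs of the same conclusion by their multisets of assumption leaves, in the multiset extension of $\prec$. The postulates hold, with $v$ in (3) obtained by replacing a subtree. A proof of $a$ is smaller than $\widehat a$ exactly when all its assumptions precede $a$. Now apply Lemma 1. ∎

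Thus the price is the same whether one ranges over proof orderings or over formula orderings. We will exhibit members of greedy bases by means of countermodels.

**Lemma 2** *Suppose consequence is entailment over a class of interpretations. If an interpretation falsifies some theorem of $A$, then the first theorem it falsifies belongs to $G(A)$.*

**Proof.** It satisfies all the earlier theorems. ∎

## 4 Equations

Consider unordered ground equations over any vocabulary. The *length* of a term or equation is its number of symbol occurrences.

**Theorem 2** *There is an ordered proof system for ground equations in which, for every $A$, some injection from $A^\sharp$ into $A$ maps each equation to one at least as long. Hence $A^\sharp$ minimizes both the number of equations and the total length among all bases of $A^*$.*

**Proof.** Well-order the vocabulary. Compare terms by length, then by root symbol, then lexicographically by arguments. This is a well-ordering that is compatible with contexts. Compare equations by their larger sides, then by their smaller sides. By Theorem 1(b), we may take $A^\sharp=G(A)$.

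Let $t{\downarrow}$ be the least term equal to $t$ in $A^*$, and call $t$ *normal* if $t=t{\downarrow}$. Call a term a *core* if all its arguments are normal. Every normal term is a core. Let $R$ consist of the equations $l=l{\downarrow}$ for non-normal cores $l$.

Innermost rewriting by $R$ takes any term $t$ to $t{\downarrow}$, using only left sides $l\preceq t$. So a theorem $s=t$ with $t\preceq s$ follows from members of $R$ whose left sides are at most $s$. Since $s{\downarrow}\preceq t$, each of these either precedes $s=t$ or is that very equation. Therefore $G(A)\subseteq R$.

For $t=f(t_1,\dots,t_k)$, let $\bar t$ be the core $f(t_1{\downarrow},\dots,t_k{\downarrow})$. It is no longer than $t$. Form a graph on the cores, with an edge between $\bar s$ and $\bar t$ for each equation $s=t$ in $A$. An equational step below the root of a term $t$ leaves $\bar t$ unchanged, and a step at the root traverses an edge. So two cores are connected iff they are equal in $A^*$, and each component contains exactly one normal term.

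Take a spanning tree of each component, rooted at its normal term. Map $l=l{\downarrow}$ to the equation $s=t$ of $A$ that supplies the edge from $l$ to its parent, where $\bar s=l$. This map is injective. Moreover, $s$ is at least as long as $l$, and $t$, which equals $l$ in $A^*$, is at least as long as $l{\downarrow}$.

The last claim follows because $A^\sharp$ depends only on $A^*$. ∎

For example, writing $i$ for $s^i0$, the presentation $\{4=2,\ 4=0\}$ has the canonical form $\{2=0\}$.

Disequations change matters entirely.

**Proposition 1** *If there is an infinite strictly ascending chain of theories, each with a basis of at most $m$ formulas, then $\pi(m)=\infty$. In particular, $\pi(1)=\infty$ for ground equations and disequations over $0$ and $s$, under classical entailment.*

**Proof.** The union $T$ of the chain $T_0\subsetneq T_1\subsetneq\cdots$ is a theory with no finite basis, so $T^\sharp$ is infinite. Any finite part of $T^\sharp$ lies in some $T_n$, and hence in $T_n^\sharp$ by (4).

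For the second claim, take $T_n=\{n\ne n+1\}^*$. The chain ascends because $si\ne sj$ entails $i\ne j$. It ascends strictly because the structure on $\{0,\dots,n+1\}$ in which $s$ fixes $n+1$ satisfies $T_n$ but not $T_{n+1}$. ∎

This uses full entailment. The illustrative rules for disequations in [Dershowitz, 2003] are weaker: they do not derive $i\ne j$ from $si\ne sj$ in general.

## 5 Clauses

A *clause* is a finite set of propositional literals with no complementary pair. It is *Horn* if at most one literal is positive, and *definite* if exactly one is. We write a definite clause as $X\to y$, where $X$ is its set of negated atoms. A valuation is identified with its set of true atoms.

**Theorem 3** *Let $\mathbb A$ be the definite clauses, the Horn clauses, or all clauses, over an infinite set of atoms. For every ordered proof system for classical entailment and every $m\ge1$, there is a set $A$ of at most $m$ definite clauses with*

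$$|A^\sharp|\ \ge\ 2^m-1 .$$

*For some system, $|A^\sharp|\le2^{|A|}-1$ for all finite $A$. Thus $\pi(m)=2^m-1$.*

The lower bound needs two lemmas. An arbitrary ordering may prefer a clause padded with irrelevant literals to the clause itself. The first lemma finds a region in which such padding can be ignored.

**Lemma 3** *Fix a well-ordering of $\mathbb A$, and suppose that $|G(\{C\})|\le K$ for every definite clause $C$. Then for every $N$ there are a set $U$ of $N$ atoms, a set $\beta$ of atoms outside $U$, and an injection $C\mapsto\widetilde C$ from the definite clauses over $U$ into $\mathbb A$, with the following property. Whenever $\alpha\subseteq U$ and $\alpha\cup\beta$ falsifies $C$, the first superclause of $C$ in $\mathbb A$ that $\alpha\cup\beta$ falsifies is $\widetilde C$.*

**Proof.** The theorems of $\{C\}$ are the superclauses of $C$. Choose $\ell$ with $K3^N2^{N-\ell}<1$. Call a member of $G(\{C\})$ *short* if it has at most $\ell$ literals, and *long* otherwise. For each $C$, the short members mention at most $K\ell$ atoms.

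Draw distinct atoms $u_1,\dots,u_N$ uniformly from a pool of $M$ atoms. A definite clause $C$ over them is given by one of at most $3^N$ patterns, which says whether each $u_i$ is positive, negative or absent. Fix a pattern and an index $i$ that is absent from it. The atoms other than $u_i$ determine $C$. Conditional on them, $u_i$ occurs in a short member of $G(\{C\})$ with probability at most $K\ell/(M-N+1)$. For large $M$, the union bound over patterns and indices is below 1. So we can fix $U=\{u_1,\dots,u_N\}$ such that, for every definite $C$ over $U$, the literals on $U$ of each short member of $G(\{C\})$ are exactly those of $C$.

These sets $G(\{C\})$ have at most $K3^N$ long members altogether. Each long member has more than $\ell-N$ literals outside $U$. Assign independent random truth values to the atoms of those literals. The probability that some long member has all its outside literals false is at most $K3^N2^{N-\ell}<1$. So we can fix $\beta$ that makes an outside literal true in every long member.

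Now let $\alpha\cup\beta$ falsify $C$. By Lemma 2, the first superclause of $C$ that it falsifies is in $G(\{C\})$, and by the choice of $\beta$ it is short. It is therefore the first short member of $G(\{C\})$ whose outside literals are false under $\beta$. This description does not depend on $\alpha$, and we take it as the definition of $\widetilde C$. The literals of $\widetilde C$ on $U$ are those of $C$, so the map is injective. ∎

Next we describe the hard presentations. A *ladder* of height $m$ consists of distinct atoms $x_1,\dots,x_m,y_1,\dots,y_m$ and sets $W_1\subseteq\cdots\subseteq W_m$ of other atoms. For nonempty $S\subseteq\{1,\dots,m\}$ with maximum $j$, put

$$C_S\ :=\ W_j\cup\{x_i:i\in S\}\cup\{y_i:i<j,\ i\notin S\}\ \to\ y_j .$$

These $2^m-1$ clauses are distinct. The *axioms* of the ladder are the $m$ clauses

$$C_j\ :=\ C_{\{j\}}\ =\ W_j\cup\{y_1,\dots,y_{j-1},x_j\}\ \to\ y_j .$$

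The axioms entail every $C_S$. Indeed, given the premises of $C_S$, the atoms $y_1,\dots,y_j$ follow in turn, since each $y_i$ is either a premise or obtained by $C_i$.

The second lemma finds a ladder whose consequences come earlier than the clauses from which they derive.

**Lemma 4** *For every $m$ there is an $N$ such that, for any total ordering of the definite clauses over a set $U$ of $N$ atoms, $U$ contains a ladder of height $m$ in which $C_S$ precedes $C_{S'}$ whenever $S'\subsetneq S$ and $\max S'=\max S$.*

**Proof.** By Ramsey's theorem, choose $R$ such that every two-coloring of the pairs of multiples of 3 in $\{1,\dots,R\}$ has a homogeneous set of size $m$.

Arrange $U$ in a line. For $X\subseteq U$ with at least two elements, let $[X]$ be the definite clause whose conclusion is the *second largest* element of $X$ and whose premises are the other elements. For each pair $1\le i<k\le R$, color the $(k+2)$-subsets $X=\{u_1<\dots<u_{k+2}\}$ of $U$ as follows: $X$ is *up* if $[X\setminus\{u_i\}]$ precedes $[X\setminus\{u_{i+1}\}]$, and *down* otherwise.

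If $N$ is large enough, repeated use of Ramsey's theorem gives a set $H$ of $3R+3$ atoms that is homogeneous for all these colorings. Let $\sigma(i,k)$ be its color for the pair $i<k$, and name its elements $1,\dots,3R+3$ in order. Homogeneity means:

> (∗) If the $i$th element of a $(k+1)$-subset $X$ of $H$ is moved within $H$ in direction $\sigma(i,k)$, without reaching another element of $X$, then $[X]$ becomes earlier.

By the choice of $R$, there are multiples of three $k_1<\dots<k_m\le R$ and a direction $\sigma$ with $\sigma(k_i,k_j)=\sigma$ for all $i<j$. Put $x_j:=3k_j$, and define $y_j$ and an index set $P_j$ by cases:

$$
\begin{array}{lll}
\sigma=\text{up}: & y_j:=x_j-1, & P_j:=\{1,\dots,k_j\};\\
\sigma=\text{down}: & y_j:=x_j+1, & P_j:=\{1,\dots,k_j+1\}\setminus\{k_j-1\}.
\end{array}
$$

Let $W_j:=\{3p:p\in P_j\}\setminus\{x_1,\dots,x_j\}$. In both cases $|P_j|=k_j$ and $k_j\in P_j$. For $i<j$ we have $k_i+3\le k_j$, so

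$$P_i\subseteq\{1,\dots,k_i+1\}\subseteq\{1,\dots,k_j-2\}\subseteq P_j .$$

It follows that the $W_j$ are nested and contain none of the $x$'s. They contain none of the $y$'s either, as those are not multiples of 3. So we have a ladder.

Let $\max S=j$. The set $X$ of atoms of $C_S$ is obtained from $\{3p:p\in P_j\}$ by adding $y_j$ and replacing $x_i$ by $y_i$ for each $i<j$ outside $S$. It has $k_j+1$ elements, and in both cases $y_j$ is the second largest. Thus $C_S=[X]$.

For $i<j$ outside $S$, the atom $y_i$ is the $k_i$th element of $X$. Replacing it by $x_i$ is a move by one place in direction $\sigma=\sigma(k_i,k_j)$. By (∗), $C_{S\cup\{i\}}$ precedes $C_S$. The lemma follows by transitivity. ∎

**Proof of Theorem 3.** Take the well-ordering given by Theorem 1(a). If $|G(\{C\})|\ge2^m-1$ for a single definite clause $C$, the lower bound holds already. Otherwise, apply Lemma 3 with $K=2^m$ and with $N$ from Lemma 4. Order the definite clauses over $U$ by their images $\widetilde C$. Take the ladder given by Lemma 4, and let $A$ be its set of axioms.

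Fix $S$ with maximum $j$, and put

$$\alpha_S:=W_j\cup\{y_1,\dots,y_{j-1}\}\cup\{x_i:i\in S\}.$$

We claim that the first theorem of $A$ falsified by $\alpha_S\cup\beta$ is $\widetilde{C_S}$.

This valuation falsifies $C_j$. It satisfies $C_i$ for $i<j$ because $y_i$ is true, and for $i>j$ because $x_i$ is false. Each of the following changes turns it into a model of $A$:

- making $y_j$ true;
- making $x_j$ false, or making one atom of $W_j$ false;
- making both $x_i$ and $y_i$ false, for one $i<j$.

In the last case, $C_i$ holds because $x_i$ is false, and $C_{i+1},\dots,C_j$ hold because $y_i$ is false.

Let $D$ be any theorem falsified by $\alpha_S\cup\beta$. Each of these changes makes $D$ true. So $D$ contains $y_j$, $\neg x_j$, and $\neg w$ for all $w\in W_j$. For each $i<j$, it also contains $\neg y_i$ or $\neg x_i$, and the latter is possible only when $i\in S$. Hence $D\supseteq C_{S'}$, where

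$$S':=\{j\}\cup\{i<j:\neg y_i\notin D\}\ \subseteq\ S .$$

Since $\alpha_S\cup\beta$ falsifies $C_{S'}$, Lemmas 3 and 4 give

$$\widetilde{C_S}\ \preceq\ \widetilde{C_{S'}}\ \preceq\ D .$$

The clause $\widetilde{C_S}$ is itself a theorem falsified by $\alpha_S\cup\beta$, so the claim holds. By Lemma 2, all $2^m-1$ distinct clauses $\widetilde{C_S}$ belong to $G(A)\subseteq A^\sharp$.

For the upper bound, well-order the clauses by length first, and use Theorem 1(b). A subclause of a theorem that is entailed by $A$ is again in $\mathbb A$. (In the definite case it retains the positive literal, because the all-true valuation is a model.) So every member of $G(A)$ is a *prime implicate*, that is, an inclusion-minimal clause entailed by $A$. A set of $m$ clauses has at most $2^m-1$ prime implicates [Chandra and Markowsky, 1978; see Sloan *et al.*, 2008]. ∎

## 6 Variations

**Short presentations.** The next bound uses few atoms and needs nothing but heredity. Call $\kappa$ a *hereditary selection* if it assigns to each theory $T$ a basis $\kappa T$, such that $T\subseteq T'$ implies $\kappa T'\cap T\subseteq\kappa T$. By (4), every ordered proof system provides one. So does every monotone redundancy criterion for which deleting the redundant members of a theory leaves a basis.

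Besides clauses, we allow *implications* $X\to Y$ between finite conjunctions of atoms.

**Theorem 4** *Let $\mathbb A$ be the implications, or any language of Theorem 3, over at least $2n+1$ atoms. For every hereditary selection $\kappa$ there is a set $A$ of $2n+1$ definite clauses, with $5n+1$ literal occurrences in all, such that $|\kappa A^*|\ge(3/2)^n$.*

**Proof.** Let $V$ consist of an atom $b$ and $n$ disjoint pairs of further atoms $V_1,\dots,V_n$. A *vertex* $y$ chooses $y_i\in V_i$ for each $i$; call the other member of the pair $x_i$. Put

$$A_y:=\{x_i\to y_i,\ \ b\to x_i: 1\le i\le n\}\cup\{y_1\cdots y_n\to b\}.$$

A *face* is a product $F=F_1\times\dots\times F_n$ with $\emptyset\ne F_i\subseteq V_i$. There are $2^n$ vertices and $3^n$ faces. Let

$$T_F:=\Big(\bigcup_{y\in F}A_y\Big)^*,\qquad \alpha_F:=F_1\cup\dots\cup F_n .$$

The valuation $\alpha_F$ is not a model of $T_F$, so it falsifies some $\varphi_F\in\kappa T_F$. Write $\varphi_F$ as $X\to Y$, where $X\subseteq\alpha_F$ and $Y$ is a disjunction or conjunction of atoms.

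Each $\alpha_F\setminus V_i$ is a model of $T_F$ in which $Y$ is still false, so $X$ meets every $V_i$. The valuation $V$ is also a model of $T_F$, so $V$ makes $Y$ true. For any vertex $y$, the set $A_y\cup X$ entails all the atoms of $V$. Hence $\varphi_F\in A_y^*$. When $y\in F$, heredity yields $\varphi_F\in\kappa A_y^*$.

Choose a vertex $u$ whose atoms lie in $X$, by a rule that depends only on $X$. Then $u\in F$. Let $y$ be the opposite vertex of $F$, so that $F_i=\{u_i,y_i\}$ for all $i$. The pair $(y,\varphi_F)$ determines $F$. Therefore $\sum_y|\kappa A_y^*|\ge3^n$, and some summand is at least $(3/2)^n$. ∎

Over a finite set of atoms, the Duquenne–Guigues basis of an implicational theory has the least possible number of implications [Guigues and Duquenne, 1986]. It is customarily called "canonical", but it cannot be obtained, even approximately, from a proof ordering.

**Corollary 1** *There is no polynomial $q$ such that, over every finite set of atoms, some ordered proof system for implications keeps $|A^\sharp|$ below $q(v+d)$ for all $A$. Here $v$ is the number of atoms and $d$ is the cardinality of the Duquenne–Guigues basis of $A^*$.*

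**Proof.** In Theorem 4, $v$ and $d$ are at most $2n+1$. ∎

**Associativity and commutativity.** Theorem 2 does not survive the addition of these two laws.

**Proposition 2** *Consider ground equations built from one associative-commutative product and at least $2n+1$ constants. For every hereditary selection $\kappa$ there is a presentation $A$ of length $O(n)$ with $|\kappa A^*|\ge\frac12(3/2)^n$.*

**Proof.** Keep the notation of the previous proof, treating the atoms as constants. Now let $A_y$ consist of

$$x_iy_i=x_i\ \ (1\le i\le n),\qquad y_1\cdots y_n=b,\qquad bc=b\ \ (c\in V).$$

Let $Z$ be the set of products over $V$ that contain $b$ or meet every $V_i$. Each $A_y$ proves every member of $Z$ equal to $b$. Also, $Z$ is closed under applying equations of any $A_y$ in either direction.

Reading the product as conjunction makes each valuation an interpretation. As before, $\alpha_F$ falsifies some member $\varphi_F$ of $\kappa T_F$, say $s=t$ with $s$ true and $t$ false. Each $\alpha_F\setminus V_i$ is a model of $T_F$ in which $t$ remains false, so $s$ meets every $V_i$. Thus $s\in Z$, and hence $t\in Z$. It follows that $\varphi_F\in A_y^*$ for all $y$, and so $\varphi_F\in\kappa A_y^*$ for all $y\in F$.

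Choose $u$ from the constants of $s$, and let $y$ be opposite to $u$ in $F$. Since an equation has two sides, the pair $(y,\varphi_F)$ arises from at most two faces. Count as before. ∎

**Bounded width.** Limiting the length of clauses makes the price polynomial, with the largest conceivable exponent.

**Proposition 3** *Fix $k\ge2$. For clauses, or Horn clauses, of at most $k$ literals over infinitely many atoms, $\pi(m)=\Theta(m^k)$.*

**Proof.** If clauses are ordered by length first, $G(A)$ mentions only the atoms of $A$, of which there are at most $km$. This gives the upper bound.

For the lower bound, fix any well-ordering and take disjoint sets $V_1,\dots,V_k$ of $d\ge2$ atoms each. For $y\in V_1\times\dots\times V_k$, let $A_y$ consist of $\neg y_1\vee\dots\vee\neg y_k$ and all clauses $x\to y_i$ with $x\in V_i\setminus\{y_i\}$. It has $k(d-1)+1$ members.

Let $F$ be a product of two-element sets $F_i\subseteq V_i$, let $\alpha_F$ be their union, and let $y\in F$. Each $\alpha_F\setminus F_i$ is a model of $A_y$. So a theorem falsified by $\alpha_F$ negates an atom of each $F_i$. Given the width bound, the falsified theorems are exactly the clauses $\neg u_1\vee\dots\vee\neg u_k$ with $u\in F$, whichever $y\in F$ was taken.

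By Lemma 2, the first of these clauses is in $G(A_y)$ for the $y$ opposite to its $u$. That clause and $y$ determine $F$. Hence some $G(A_y)$ has at least

$$\binom d2^k\Big/d^k=\Big(\frac{d-1}2\Big)^k$$

members. Apply Theorem 1(a). ∎

## 7 Discussion

Proof orderings were proposed in [Dershowitz, 2003] as a more flexible foundation for redundancy than formula orderings, and the theory was developed in [Dershowitz and Kirchner, 2006; Bonacina and Dershowitz, 2007]. Theorem 1 shows that this flexibility never buys smaller canonical bases. Its ingredients are familiar. The greedy basis is what remains of a theory under the standard redundancy of [Bachmair and Ganzinger, 2001], and the commutation argument goes back to [Bachmair and Dershowitz, 1986]. The 2003 paper already mentions comparing proofs by their multisets of assumptions, and derives a formula ordering from minimal proofs. Property (4) is known in choice theory as the condition of Chernoff [1954].

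The closest study of Horn theories is [Bonacina and Dershowitz, 2013], which relates particular proof orderings and completion procedures to notions of optimality for implicational systems. We know of no earlier size bound that ranges over all proof orderings. In another setting, Van den Broeck and Darwiche [2015] showed that canonicity can be exponentially expensive for sentential decision diagrams.

The bound $2^m-1$ on prime implicates was known to be attained, and Sloan, Szörényi and Turán [2008] describe all the extremal formulas. Our ladders are padded formulas of that kind, and the family in Theorem 4 adapts a standard example with many prime implicates. Counting implicates does not bound the price, however, since a ladder has a canonical basis of size $m$ under any greedy ordering that lists its axioms first. The work lies in finding a bad presentation for each ordering. Lemma 3 uses a routine probabilistic free-set argument, and the first step of Lemma 4 is in the spirit of [Fishburn and Graham, 1993].

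That reduced ground rewrite systems have the fewest possible equations is known; see [Snyder, 1993; Vágvölgyi, 1998]. We have not seen the statement about length in Theorem 2.

Our lower bounds concern saturation in the sense of supporting all minimal proofs. They extend to *complete* presentations, which need support only one minimal proof per theorem, whenever minimal proofs are unique, for then the two notions coincide [Dershowitz, 2003, Proposition 6]. Some such hypothesis is necessary, because every presentation is complete under the empty ordering. The bounds do not address refutational saturation, or presentations that are only conservative extensions of the given theory.

## References

- L. Bachmair and N. Dershowitz. Commutation, transformation, and termination. *CADE-8*, 1986.
- L. Bachmair and H. Ganzinger. Resolution theorem proving. *Handbook of Automated Reasoning*, 2001.
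- M. P. Bonacina and N. Dershowitz. Abstract canonical inference. *ACM Transactions on Computational Logic* 8, 2007.
- M. P. Bonacina and N. Dershowitz. Canonical ground Horn theories. *Programming Logics*, LNCS 7797, 2013.
- A. K. Chandra and G. Markowsky. On the number of prime implicants. *Discrete Mathematics* 24, 1978.
- H. Chernoff. Rational selection of decision functions. *Econometrica* 22, 1954.
- N. Dershowitz. Ground canonicity. arXiv:cs/0304017, 2003.
- N. Dershowitz and C. Kirchner. Abstract canonical presentations. *Theoretical Computer Science* 357, 2006.
- P. C. Fishburn and R. L. Graham. Lexicographic Ramsey numbers. *Journal of Combinatorial Theory A* 62, 1993.
- J.-L. Guigues and V. Duquenne. Familles minimales d'implications informatives résultant d'un tableau de données binaires. *Mathématiques et Sciences Humaines* 95, 1986.
- R. H. Sloan, B. Szörényi and G. Turán. On $k$-term DNF with the largest number of prime implicants. *SIAM Journal on Discrete Mathematics* 21, 2008.
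- W. Snyder. A fast algorithm for generating reduced ground rewriting systems from a set of ground equations. *Journal of Symbolic Computation* 15, 1993.
- S. Vágvölgyi. Simple and minimal ground term equation systems. *Fundamenta Informaticae* 36, 1998.
- G. Van den Broeck and A. Darwiche. On the role of canonicity in knowledge compilation. *AAAI*, 2015.
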